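# Probabilistic planning without clear preferences: tight guarantees against single-use policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The PPCP algorithm of Likhachev and Stentz plans with missing information by running deterministic searches in the underlying graph. Its policy is optimal under three conditions: the hidden variables are independent, each has a clearly preferred value, and some optimal policy is *single-use*, meaning that it never reuses a preferred outcome. We keep the third condition and determine the worst-case price of dropping the first two.

Let $\beta$ be the smallest probability, over the branches of that optimal policy, of the preferred outcomes on the branch given the other outcomes on it. If the variables are independent and the preferred outcome is at most $\lambda$ times as costly as any other, then PPCP, started from zero values, is within a factor $\beta^{-(1-1/\lambda)}$ of optimal. The case $\lambda=1$ is the original theorem, and $\lambda=\infty$ assumes no preferences. For an arbitrary prior of full support, a planner with searches of the same size is within a factor $1/\beta$.

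Both factors are achieved in polynomial time when executions contain a bounded number of non-preferred outcomes. Unless P = NP, neither can be improved for any fixed $\beta$ and $\lambda$, even when that bound is one. The second cannot be improved even under clear preferences. For independent variables, we also give a modified backup that stays exactly optimal when the preferred outcome is merely no worse than average.

## 1. Introduction

An agent that lacks information can usually guess which news would be good, but the guess is not always right. A traveller whose ferry is cancelled may be moved to a faster one. There can also be a reason to guess wrongly on purpose. A shopper looking for a rare item prefers to find it in stock, yet it is far easier to plan around the likely event that it is not. Finally, unknowns are often related: one flooded road makes the next more likely to be flooded.

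Likhachev and Stentz [1] showed how to exploit guesses that are always right. Their algorithm, PPCP, remembers only the non-preferred outcomes during each search, so the size of a search does not depend on the number of unknowns. Their main result [1, Theorem 7] is that PPCP is optimal if the unknowns are independent, the preferences are clear, and some optimal policy is single-use. They asked how the suboptimality depends on the extent to which the preferences fail [1, Section 10].

Neuman and Likhachev [2] later obtained bounded suboptimality under approximate preferences. If preferences can be wrong by a factor $\lambda$, charging that factor to each of $k$ sensing actions gives a bound of $\lambda^k$. As we recall it, this is the form of their bound (see Section 8).

In this paper we give a tight answer to the question, and we also treat dependent unknowns. The number of sensing actions drops out of the bound. It is replaced by the probability $\beta$ described in the abstract and defined in Section 4. Every row of the following table assumes an optimal policy that is single-use.

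| Prior | Assumption on the preferred outcome | Ratio to the optimum |
|---|---|---|
| independent | the best outcome | $1$, by [1] |
| independent | no worse than average | $1$, with a new backup (Theorem 4) |
| independent | within a factor $\lambda$ of the best | $\beta^{-(1-1/\lambda)}$ (Theorem 3) |
| any, with full support | none | $1/\beta$ (Theorem 5) |

For example, suppose that each branch senses at most 100 independent variables, each non-preferred with probability $0.01$. For $\lambda=2$ the ratio is below $1.66$, in place of $2^{100}$. With no assumption on preferences it is below $2.74$. Theorems 6 and 7 show that, unless P = NP, no polynomial-time planner improves on the last two rows.

The paper is organized as follows. Section 2 describes the search we use, and Sections 3 and 4 define the problem and its parameters. Section 5 presents the planners and their analysis. Section 6 gives the two extensions, and Section 7 gives the lower bounds. We close with related work, a discussion and conclusions. Complete proofs are in the Appendix.

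## 2. Backward search with monotone backups

**Notation.** Consider a finite directed graph with a goal $s_g$. Each edge $a$ carries a nondecreasing function $f_a:[0,\infty]\to[0,\infty]$ with $f_a(x)\ge x+c_a$ for some $c_a>0$. Ordinary shortest paths are the case of equality. We want to solve

$$g(s_g)=0,\qquad g(s)=\min_{a:\,s\to s'} f_a\big(g(s')\big)\quad(s\ne s_g),\tag{1}$$

where an empty minimum is $\infty$.

**Lemma 1.** *Equation (1) has a unique solution in $[0,\infty]$. The solution does not decrease when the functions $f_a$ increase. From any state of finite value, minimizing edges lead to $s_g$ along a simple path.*

**Backward search.** Knuth [4] showed that Dijkstra's algorithm computes this solution whenever the functions are nondecreasing and satisfy $f_a(x)\ge x$. Adding a consistent heuristic to the values preserves these two properties, so backward A* can be used as well. We call one such computation a *search*.

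## 3. Planning with missing information

We use the model of [1]. There is a finite set $S$ of states, with a start $s_0$ and a goal $s_g$, and each other state has finitely many actions. There are $m$ hidden variables, each with between $2$ and $D$ possible values. Their values are drawn once from a prior $\mu$ of full support.

Each action is controlled by at most one variable. An uncontrolled action has a fixed successor and cost. If $h$ controls $a$ and has value $y$, then $a$ leads to $\sigma(a,y)$, costs $c(a,y)$, and reveals $y$. All costs are positive.

**Belief states.** A belief state is a pair $X=(s,K)$, where $K$ is the partial assignment observed so far. We write $\mu(K)$ for its probability and put $X_0=(s_0,\emptyset)$. An action *senses* $h$ at $X$ if $h$ controls it and $K$ does not assign $h$. When $h$ is understood, $K+y$ denotes $K$ extended by $h=y$. For independent variables, $p(y)$ denotes $\mu(h=y)$.

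**Policies.** A policy $\rho$ maps belief states to actions. It is *proper* if it reaches the goal from $X_0$ with probability one. A proper policy never revisits a belief state, because it would then loop deterministically. Its executions therefore form a finite tree, whose root-to-leaf paths we call *branches*.

We write $v^\rho(X)$ for the expected cost of $\rho$ from $X$, and $v^*(X)$ for the optimal expected cost. An optimal policy has $v^\rho=v^*$ at every state it reaches.

**Default values.** Each variable has one designated value $b$, which [1] calls preferred. Since it need not be the best value here, we call it the *default*. We put $p=p(b)$ and $q=1-p$.

Let $K^u$ be $K$ with its default entries deleted. An assignment without default entries is a *layer*, and $K^u$ is the layer of $(s,K)$.

A proper policy is *single-use* if it never executes an action whose variable is already known to have the default value. Non-default values may be used any number of times. This is the condition in [1, Theorem 7].

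**Zero costs in examples.** Our examples are acyclic and are written with some zero costs. To make them legal, let $\mathrm{ht}(s)$ be the largest number of transitions from $s$ to the goal. Add $\gamma(\mathrm{ht}(s)-\mathrm{ht}(s'))$ to the cost of each transition $s\to s'$, for a small $\gamma>0$. This adds $\gamma\,\mathrm{ht}(s)$ to every execution from $s$. It preserves optimal policies and the preference conditions below, and it changes total costs by as little as we wish.

## 4. Unclear preferences on missing information

If $a$ senses a variable at $X=(s,K)$, the *value of outcome $y$* under $\rho$ is

$$B^\rho_y=c(a,y)+v^\rho\big(\sigma(a,y),K+y\big).$$

We define $B^*_y$ in the same way from $v^*$.

**Definition 1.** Let $1\le\lambda\le\infty$ and $\theta=1-1/\lambda$. An instance is *$\lambda$-clear* if $B^*_b\le\lambda B^*_y$ for every belief state, every action that senses there, and every outcome $y$. It is *$\lambda$-clear along $\rho$* if $B^\rho_b\le\lambda B^\rho_y$ for all $y$ whenever $\rho$ senses. For $\lambda=\infty$ nothing is required.

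The $1$-clear instances are those with clear preferences in the sense of [1]. A $\lambda$-clear instance is $\lambda$-clear along every optimal policy. Our upper bounds need only the condition along one policy, while our lower bounds hold under the full condition.

**Definition 2.** For a proper policy $\rho$, let

$$\beta(\rho)=\min\big\{\mu(K)/\mu(K^u):\ \rho\text{ reaches some }(s,K)\big\}.$$

Goal states are included in the minimum. For independent variables, $\beta(\rho)$ is the minimum, over branches, of the product of the probabilities of the default outcomes on the branch. It can be close to one even when the branches are very long.

## 5. The planners

In this section the variables are independent.

### 5.1. Planning via repeated searches

Fix a layer $F$ and a table $v$ of values of belief states. The search in layer $F$ runs on the state set $S$.

An action is *closed* if it is uncontrolled or its variable is assigned in $F$. It then has a known successor $s'$ and cost $c$, and its backed-up value is $c+g(s')$. Any other action is *open*. It is treated as an edge to $\sigma(a,b)$, with backed-up value $\Phi(x)$, where

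$$x_b=c(a,b)+g(\sigma(a,b)),\qquad x_y=c(a,y)+v(\sigma(a,y),F+y)\quad(y\ne b).$$

We consider two backups, with sums over all values $y$, including $b$:

$$\Phi_1(x)=\sum_y p(y)\max(x_b,x_y),\qquad \Phi_2(x)=\max\Big(x_b,\ \sum_y p(y)x_y\Big).$$

The first is that of PPCP. The second is discussed in Section 6.1. Both are nondecreasing and positively homogeneous, and both satisfy

$$\Phi(x)\ge x_b,\qquad \Phi(x)\ge\sum_y p(y)x_y.\tag{2}$$

Lemma 1 therefore applies. We denote the solution by $g_F^v$. It depends only on entries of $v$ in layers larger than $F$, and it is nondecreasing in them.

Call $X$ *settled* if it is a goal state, or $v(X)=\infty$, or it has an action pointer $besta(X)$ such that $v(X)\ge\mathbb E[c+v(X')]$. Here $c$ and $X'$ are the cost and the successor of that action. Fig. 1 shows the main loop.

```
1  v(X) = 0 and besta(X) = null for every X (stored lazily)
2  while the pointers lead from X0 to an unsettled state (s,K)
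3      F = K^u; search in layer F, obtaining g
4      if g(s) = ∞ then v(s,K) = v(s,F) = ∞
5      else while s is not the goal
6          a = a minimizing action at s
7          v(s,K) = v(s,F) = g(s); besta(s,K) = a
8          (s,K) = its successor under a, with the default outcome if a senses
```
**Fig. 1.** The main loop. The state on line 2 may be chosen arbitrarily.

With $\Phi_1$, this is PPCP [1, Fig. 6] started from zero values. The backup in [1] also compares $g$ with the stored value of the default successor. Appendix A.2 shows that this comparison has no effect.

### 5.2. Bounding the number of searches

For complexity bounds we use a second planner, Sweep$(r)$, where $0\le r\le m$. It sets $\bar v_r(s,F)=\infty$ for $|F|>r$. It then processes the remaining layers in order of decreasing size, setting

$$\bar v_r(\cdot,F)=g_F^{\bar v_r}.$$

At $(s,K)$, its policy plays the minimizing action for $s$ in layer $K^u$.

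Sweep$(r)$ runs at most $\sum_{j\le r}\binom mj(D-1)^j$ searches. Each value is built along at most $r+1$ nested simple paths, so for fixed $r$ and rational input the running time is polynomial.

Below, *the planner* means either Sweep$(r)$ or the loop of Fig. 1. For the loop we put $r=m$.

### 5.3. Example

A shopper passes $J$ shops in order. Fix $q\in(0,1)$ and $\lambda>1$, and put $V_j=(1-\theta q)^{J+1-j}$. With probability $q$, shop $j$ has the item, and the shopper buys it for $V_{j+1}/\lambda$ and is done. The default outcome is to move on at no cost. After the last shop the item costs $V_{J+1}=1$. Instead of setting out, the shopper may order the item for $1-\eta$, where $\eta>0$ is small.

The expected cost from shop $j$ is $(1-q)V_{j+1}+qV_{j+1}/\lambda=V_j$. Visiting the shops is thus optimal and single-use, and the instance is $\lambda$-clear along this policy.

In both backups the maximum erases the lucky outcome, so the search values the route through the shops at $1$. The planner orders the item, and its ratio is

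$$(1-\eta)(1-\theta q)^{-J}.$$

The next section shows that this loss of $1/(1-\theta q)$ per default outcome is the worst possible.

### 5.4. Theoretical properties

The first theorem says that the computed values bound the true cost. The two inequalities in (2) cover the two things that can happen at an open action: its variable is already known to be default, or it is sensed. The statement corresponds to [1, Theorem 6]. We prove it again because [1] assumes clear preferences throughout.

**Theorem 1.** *For independent variables and either backup, the planner terminates. If $\bar v_r(X_0)<\infty$, its policy is proper and has expected cost at most $\bar v_r(X_0)$.*

Next we compare $\bar v_r$ with a single-use policy $\rho$. At a state $X$ where $\rho$ senses, put

$$\theta(X)=1-\frac{\min_yB^\rho_y}{B^\rho_b},\qquad \kappa_1(X)=\frac1{1-q\,\theta(X)},\qquad \kappa_2(X)=\max\Big(1,\frac{B_b^\rho}{v^\rho(X)}\Big).$$

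For $i=1,2$, multiply $\kappa_i(X)$ over the sensing states on a branch *at which the outcome is the default*. Let $\Gamma_i(\rho)$ be the largest such product over all branches.

The factor $\kappa_i$ is a discount on the default outcome that suffices to bring the backup down to the true expectation. This is why non-default outcomes are never charged.

**Theorem 2.** *Let the variables be independent, and let $\rho$ be any single-use policy with at most $r$ non-default outcomes on each branch. With backup $\Phi_i$,*

$$\bar v_r(X_0)\le\Gamma_i(\rho)\,v^\rho(X_0).$$

The example of Section 5.3 attains this bound as $\eta\to0$, for every $q$, $\lambda$ and $J$.

If the instance is $\lambda$-clear along $\rho$, each factor is at most $1/(1-\theta q)$. For $\lambda>1$ this is strictly less than $\lambda$. It is also at most $p^{-\theta}$, which gives the main guarantee.

**Theorem 3.** *Let the variables be independent. Let $\rho$ be a single-use policy with at most $r$ non-default outcomes on each branch, and let the instance be $\lambda$-clear along $\rho$. With either backup, the planner returns a policy of expected cost at most*

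$$\beta(\rho)^{-(1-1/\lambda)}\,v^\rho(X_0).$$

*In particular, if a $\lambda$-clear instance has an optimal single-use policy $\rho$, then PPCP started from zero values is within a factor $\beta(\rho)^{-(1-1/\lambda)}$ of optimal.*

The planner does not need to know $\lambda$, $\beta$ or $\rho$. For $\lambda=1$ we recover the optimality guarantee of [1, Theorem 7].

## 6. Extensions

### 6.1. Optimality when the default is no worse than average

The backup $\Phi_1$ erases every outcome that is better than the default. The backup $\Phi_2$ lets good outcomes offset bad ones, and intervenes only when the default is worse than their mean. The two agree on binary variables. With three values, the difference can be arbitrarily large.

**Theorem 4.** *Let the variables be independent. Suppose that some optimal single-use policy has at most $r$ non-default outcomes on each branch, and satisfies $B_b^*\le\sum_yp(y)B^*_y$ whenever it senses. Then the planner with $\Phi_2$ returns an optimal policy. Over the same instances, the ratio of the planner with $\Phi_1$ is unbounded.*

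### 6.2. Dependent variables

Now let $\mu$ be any prior of full support. A forgotten default outcome then changes the distribution of the other variables, so the search cannot know the true conditional probabilities.

It can still bound the probability of *reaching* a state, because $\mu(K)\le\mu(K^u)$. This suggests charging each cost with the probability of its layer, which gives the backup

$$\Phi_3(x)=x_b+\sum_{y\ne b}\frac{\mu(F+y)}{\mu(F)}\,x_y.$$

Each search is now an ordinary shortest-path computation.

**Theorem 5.** *Let $\mu$ be any prior of full support, and make no assumption on preferences. Let $\rho$ be a single-use policy with at most $r$ non-default outcomes on each branch. Then Sweep$(r)$ with $\Phi_3$ returns a proper policy of expected cost at most $v^\rho(X_0)/\beta(\rho)$.*

The planner needs $\mu(F)$ only for layers of size at most $r$. For fixed $r$, it runs in polynomial time whenever these marginals can be computed in polynomial time.

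## 7. Limits of efficient planning

One might hope that a different algorithm could do better. We now show that no polynomial-time planner can, unless P = NP. By such a planner we mean a deterministic polynomial-time procedure that, given the instance and the history, returns the next action. It may remember everything it has observed.

A variable that is known to be default offers no second chance of a lucky outcome. To profit from such outcomes, a policy must therefore sense many *different* variables. The next lemma says that such routes are hard to find. Call a path *rainbow* if its edges have distinct labels.

**Lemma 2.** *Fix $\varepsilon>0$. Consider edge-labelled acyclic graphs in which every vertex lies on a source-to-sink path and all such paths have the same number $L$ of edges. It is NP-hard to distinguish the following cases.*

- *YES: some source-to-sink path is rainbow.*
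- *NO: every source-to-sink path has at most $\varepsilon L$ distinct labels.*

For independent variables, we replace each shop of Section 5.3 by such a graph. Additional actions make the instance $\lambda$-clear at every belief state, including the unreachable ones.

**Theorem 6.** *Fix a rational $\beta_0\in(0,1)$, a rational or infinite $\lambda>1$, and $R<\beta_0^{-(1-1/\lambda)}$. Unless P = NP, no polynomial-time planner is within a factor $R$ of optimal on all instances such that:*

1. *the variables are binary and independent, and the instance is $\lambda$-clear;*
2. *no execution has more than one non-default outcome;*
3. *some optimal policy $\rho$ is single-use and has $\beta(\rho)\ge\beta_0$.*

By Theorem 3, Sweep$(1)$ achieves $\beta_0^{-(1-1/\lambda)}$ on this class in polynomial time. The threshold is therefore exact.

For dependent variables, the labels serve instead as warnings of a rare disaster. Each new label gives another chance of being warned, and this works even when all preferences are clear.

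**Theorem 7.** *Fix a rational $\beta_0\in(0,1)$ and $R<1/\beta_0$. Unless P = NP, no polynomial-time planner is within a factor $R$ of optimal on all $1$-clear instances that satisfy conditions 2 and 3 of Theorem 6 and whose prior is a full-support mixture of two product distributions on binary variables.*

By Theorem 5, Sweep$(1)$ with $\Phi_3$ achieves $1/\beta_0$ on this class. Thus, under general dependence, clear preferences do not improve the worst-case ratio at all.

## 8. Related work

The model, the backup $\Phi_1$, the loop of Fig. 1 and the idea of forgetting preferred outcomes are due to Likhachev and Stentz [1].

The closest later work is by Neuman and Likhachev [2], who generalized PPCP to approximate preferences and proved bounded suboptimality. The idea of relaxing the preference by a factor should be credited to them. We were unable to consult their full text. Our recollection is that the factor compounds at each stochastic transition, and none of our proofs relies on their result. Our bound uses the outcome probabilities, stays finite without any preferences, and is matched by a lower bound for all polynomial-time planners.

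Fast-PPCP [3] accepts bounded suboptimality in exchange for speed, within the framework of clear preferences. The backup $\Phi_2$ can be viewed as a robust backup in the sense of Iyengar [5], with an adversary who either draws the outcome from the prior or forces the default. Exact planning with independent edge blockages is PSPACE-hard [6].

Lemma 2 is a tool assembled from known ideas. The partition gadget follows the set cover reductions of Lund and Yannakakis [9] and Feige [10]. Recursive substitution was used for longest paths by Karger, Motwani and Ramkumar [11], and for group Steiner trees by Halperin and Krauthgamer [12]. Maximizing the number of labels on a walk is a case of submodular orienteering [13,14], which is known to be hard to approximate. We include a proof because we need an exactly rainbow path in the YES case.

## 9. Discussion and future work

All our guarantees compare with single-use policies. They bound the ratio to the true optimum when some optimal policy is single-use, the same condition as in [1]. We also retain perfect sensing and deterministic actions.

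The polynomial running time is proved for Sweep with fixed $r$. For the loop of Fig. 1 we prove only termination.

The instances in Theorems 6 and 7 use rare outcomes and variables that control many actions. Better ratios may be possible when each variable controls few actions, or when all moves are reversible. It would also be useful to find classes of weakly dependent priors that lie between the two thresholds.

## 10. Conclusions

When some optimal policy is single-use, PPCP degrades in a precise way as its preferences fail. For independent variables its ratio is at most $\beta^{-(1-1/\lambda)}$, and a change of backup gives $1/\beta$ for any prior of full support. With a bounded number of non-default outcomes, these are the best ratios achievable in polynomial time unless P = NP.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Give a path $a_1,\dots,a_k$ to the goal the value $f_{a_1}(\cdots f_{a_k}(0)\cdots)$. Deleting a cycle does not increase this value, because the functions are nondecreasing and $f_a(x)\ge x$. So the least value $g(s)$ of a path from $s$ is attained, or is $\infty$ if there is no path. By monotonicity, $g$ solves (1), and it is nondecreasing in the $f_a$.

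Let $g'$ be any solution. Induction along a best path gives $g'\le g$. If $g'(s)<\infty$, then $g'$ strictly decreases along minimizing edges. These edges therefore form a simple path to the goal, and its value is $g'(s)$. Hence $g\le g'$. ∎

### A.2. Proof of Theorem 1

**Settled states bound the cost.** Suppose that $v(X_0)<\infty$ and that every state reached by the pointers is settled. Then all these states have finite values. A cycle among them would consist of deterministic transitions along which $v$ strictly decreases, which is impossible. So the policy is proper, and induction on its tree bounds its cost by $v(X_0)$.

**Sweep.** Put $v(s,K)=\bar v_r(s,K^u)$. Consider a non-goal state of finite value and its action.

- If the action is closed, the settling inequality holds with equality.
- If it is open and its variable is known to be default, use the first inequality of (2).
- If it senses, use the second inequality of (2).

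So every state is settled.

**An invariant of the loop.** We claim that $v$ never decreases, and that at all times

$$v(s,K)\le v(s,K^u)\le g^v_{K^u}(s)\le\bar v_m(s,K^u).\tag{3}$$

The first two inequalities hold initially. An iteration in layer $F$ changes only entries in that layer, so it leaves $g_F^v$ unchanged. It sets $v(s,K)$ and $v(s,F)$ together to $g_F^v(s)$, which by (3) is not a decrease. The functions $g^v_{F'}$ of other layers can only increase. So the first two inequalities persist. The third follows by induction on decreasing layer size, using the second and the monotonicity of $g_F^v$ in $v$.

By (3), the stored value of a default or deterministic successor never exceeds its value under $g_F^v$. Hence $g_F^v$ also solves the equation with the extra comparison used in [1], with the same minimizing actions. By Lemma 1 it is the only solution, so that comparison has no effect.

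**Updated states are settled.** This is immediate on line 4. Otherwise, consider a state $(s,K)$ whose pointer is set on line 7. After the iteration, the next state on the path has its $g$-value stored. If the action senses, every other successor satisfies $v(\sigma(a,y),K+y)\le v(\sigma(a,y),F+y)$ by (3). The three cases listed for Sweep now show that $(s,K)$ is settled.

**Termination.** Suppose that the entries in all layers larger than $F$ change only finitely often. Then $g_F^v$ is eventually constant, after which each entry in layer $F$ changes at most once. By induction on decreasing layer size, $v$ eventually stops changing.

From then on, each iteration settles the state chosen on line 2. It unsettles no state, because every state whose pointer it changes is left settled. So the loop terminates, and (3) gives $v(X_0)\le\bar v_m(X_0)$. ∎

### A.3. Proof of Theorem 2

For a state $X=(s,K)$ reached by $\rho$, let $\Gamma(X)\ge1$ be the quantity $\Gamma_i$ for the subtree at $X$. We prove by induction from the leaves that

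$$\bar v_r(s,K^u)\le\Gamma(X)\,v^\rho(X).$$

At a leaf, both sides are zero because $|K^u|\le r$.

Suppose that the action of $\rho$ at $X$ does not sense. Since $\rho$ is single-use, the action is closed in layer $K^u$, with the same cost $c$ and successor as in the execution. If $X'$ is the next state, then $\Gamma(X')=\Gamma(X)$ and

$$\bar v_r(s,K^u)\le c+\Gamma(X')v^\rho(X')\le\Gamma(X)v^\rho(X).$$

Suppose that the action senses, with successors $Y_y$. Write $B_y=B^\rho_y$ and $\kappa=\kappa_i(X)$. By definition,

$$\Gamma(X)=\max\Big(\kappa\,\Gamma(Y_b),\ \max_{y\ne b}\Gamma(Y_y)\Big).$$

By induction, the arguments of the backup satisfy $x_b\le\Gamma(X)B_b/\kappa$, and $x_y\le\Gamma(X)B_y$ for $y\ne b$. By monotonicity and homogeneity, it suffices to prove

$$\Phi_i\big(B_b/\kappa,\ (B_y)_{y\ne b}\big)\le\sum_yp(y)B_y=v^\rho(X).\tag{4}$$

For $\Phi_2$, both terms of the maximum are at most $v^\rho(X)$, by the definition of $\kappa_2$.

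For $\Phi_1$, write $t=\theta(X)$, so that $1/\kappa=1-qt$ and $B_y\ge(1-t)B_b$. Then

$$\max\big((1-qt)B_b,\ B_y\big)\le B_y+ptB_b.$$

The left side of (4) is therefore at most

$$p(1-qt)B_b+\sum_{y\ne b}p(y)B_y+qptB_b=v^\rho(X).\qquad∎$$

### A.4. Proof of Theorem 3

At a sensing state we have $v^\rho(X)\ge(1-q\theta(X))B_b^\rho$, so $\kappa_2(X)\le\kappa_1(X)$. Also $\theta(X)\le\theta$. Bernoulli's inequality gives $(1-q)^\theta\le1-\theta q$, and hence

$$\kappa_2(X)\le\kappa_1(X)\le\frac1{1-\theta q}\le p^{-\theta}.$$

Multiplying over the default outcomes of a branch gives $\Gamma_i(\rho)\le\beta(\rho)^{-\theta}$. Now apply Theorems 1 and 2. ∎

### A.5. Proof of Theorem 4

The hypothesis gives $\Gamma_2(\rho)=1$, so the first claim follows from Theorems 1 and 2.

For the second claim, fix $M>2$ and take states $s_1,\dots,s_{k+1}$, starting at $s_1$. For $j\le k$, the action at $s_j$ has its own variable, with three outcomes.

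- With probability $1/2$ (the default), it leads to $s_{j+1}$ at cost $0$.
- With probability $1/(2M)$, it leads to the goal at cost $M$.
- Otherwise, it leads to the goal at cost $0$.

From $s_{k+1}$ the goal costs $1$. At $s_1$ there is also a direct action to the goal, of cost $M-1$.

Every $s_j$ has optimal value $1$, so the hypothesis holds with equality. Each backup by $\Phi_1$ along the chain multiplies $M-g$ by $1-1/(2M)$. The search therefore values the chain at

$$M-(M-1)\big(1-1/(2M)\big)^k,$$

which exceeds $M-1$ for large $k$. All non-default outcomes end at the goal, so the first search of the loop already uses exact values. Both planners choose the direct action, and the ratio is $M-1$. ∎

### A.6. Proof of Theorem 5

Write $W(s,F)=\mu(F)\bar v_r(s,F)$. For $|F|\le r$ and $s\ne s_g$, this is the minimum over actions of the following quantities. A closed action gives $\mu(F)c+W(s',F)$. An open action gives

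$$\mu(F)c(a,b)+W(\sigma(a,b),F)+\sum_{y\ne b}\Big[\mu(F+y)c(a,y)+W(\sigma(a,y),F+y)\Big].\tag{5}$$

Let $\pi$ be the returned policy. We first claim that

$$\mu(K)\,v^\pi(s,K)\le W(s,K^u)$$

whenever the right side is finite. Use induction on decreasing layer size, and within a layer on increasing $W$. The claim is trivial at the goal. Put $F=K^u$.

If the chosen action is closed, use $\mu(K)\le\mu(F)$ and the induction hypothesis. If its variable is known to be default, do the same and drop the nonnegative sum in (5). If it senses, then

$$\mu(K)v^\pi(s,K)=\sum_y\mu(K+y)\big[c(a,y)+v^\pi(\sigma(a,y),K+y)\big].$$

This is at most (5), term by term, because $\mu(K+b)\le\mu(F)$ and $\mu(K+y)\le\mu(F+y)$. The same induction shows that $\pi$ reaches the goal.

We next claim that, for every $(s,K)$ reached by $\rho$,

$$\beta(\rho)\,W(s,K^u)\le\mu(K)\,v^\rho(s,K).$$

Use induction from the leaves, where both sides are zero. A non-sensing action of $\rho$ is closed, and $\beta(\rho)\mu(F)\le\mu(K)$. At a sensing action, all successors are reached by $\rho$. Definition 2 then gives

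$$\beta(\rho)\mu(F)\le\mu(K+b),\qquad \beta(\rho)\mu(F+y)\le\mu(K+y)\quad(y\ne b).$$

Multiplying (5) by $\beta(\rho)$ and comparing term by term proves the claim.

At $X_0$, the two claims give $v^\pi(X_0)\le W(s_0,\emptyset)\le v^\rho(X_0)/\beta(\rho)$. ∎

### A.7. Proof of Lemma 2

We use the following consequence of the PCP theorem and parallel repetition [7,8]. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph $(U\cup U',E)$ without isolated vertices, with a map $\psi_e:\Sigma\to\Sigma$ for each edge. An assignment $\alpha$ of symbols to vertices satisfies $e=(x,x')$ if $\psi_e(\alpha(x))=\alpha(x')$. The task is to decide whether some assignment satisfies all edges, or every assignment satisfies at most a $\delta$ fraction.

Choose an integer $M\ge2/\varepsilon$, put $\delta=1/(2M^2)$, and choose $k$ with $(1-4^{-M}/2)^k\le\varepsilon/2$.

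**The base graph.** Let $\Omega=E\times\{0,1\}^\Sigma$. For $x\in U$, $x'\in U'$ and $\tau\in\Sigma$, put

$$C(x,\tau)=\{(e,\xi):x\in e,\ \xi_{\psi_e(\tau)}=1\},\qquad C(x',\tau)=\{(e,\xi):x'\in e,\ \xi_\tau=0\}.$$

For each vertex, form a block of $|\Sigma|$ parallel paths, where the path for $\tau$ has one edge labelled by each element of the corresponding set. Join the blocks in series to obtain $G_1$.

Source-to-sink paths in $G_1$ correspond to assignments, and each has exactly $|\Omega|$ edges. The path of a satisfying assignment carries each label once.

**Recursion.** Obtain $G_{i+1}$ from $G_1$ by replacing each edge labelled $\omega$ with a copy of $G_i$ whose labels are prefixed by $\omega$. The graph $G_k$ has polynomial size and label set $\Omega^k$. Its source-to-sink paths have $L=|\Omega|^k$ edges. In the YES case, using a satisfying assignment in every copy gives a rainbow path.

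**The NO case.** Fix a path in $G_k$, and choose $\omega_1,\dots,\omega_k$ independently and uniformly from $\Omega$. Let $N_i$ be the number of copies of $G_{k-i}$ with prefix $\omega_1\cdots\omega_i$ that the path traverses. Here $G_0$ is a single edge, and $N_0=1$. The path has exactly $L\cdot\Pr[N_k>0]$ distinct labels.

Condition on $\omega_1,\dots,\omega_i$, where $i<k$. The $N_i$ traversed copies determine $N_i$ paths in $G_1$, and hence $N_i$ assignments. The number $N_{i+1}$ counts the occurrences of $\omega_{i+1}$ on these paths. Each path has $|\Omega|$ edges, so $(N_i)$ is a nonnegative martingale. By the maximal inequality,

$$\Pr[\max_iN_i>M]\le1/M.$$

Suppose that $1\le N_i\le M$. For $e=(x,x')$, consider the set of symbols $\psi_e(\alpha(x))$ and the set of symbols $\alpha(x')$, as $\alpha$ ranges over the $N_i$ assignments. If these sets intersect, then $e$ is satisfied by using one of the assignments on $U$ and one on $U'$. There are at most $M^2$ such combinations, so this happens for at most a fraction $M^2\delta=1/2$ of the edges.

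For any other edge, a uniform $\xi$ is $0$ on the first set and $1$ on the second with probability at least $4^{-M}$. The label $(e,\xi)$ then lies on none of the paths. Thus $N_{i+1}=0$ with conditional probability at least $4^{-M}/2$. Since zero is absorbing,

$$\Pr[N_k>0]\le1/M+(1-4^{-M}/2)^k\le\varepsilon.\qquad∎$$

### A.8. Proof of Theorem 6

**Parameters.** Since $R\beta_0^\theta<1$, we can choose a rational $t$ with $0<t<\ln(1/\beta_0)$, and $\varepsilon>0$, such that $Re^{-\theta t}<\beta_0^\varepsilon$. Then choose an integer $J>t$ so large that

$$\frac t{1-t/J}\le\ln\frac1{\beta_0},\qquad RZ<\beta_0^\varepsilon,\quad\text{where } Z=\exp\big(-\theta J(1-e^{-t/J})\big).$$

These are all constants. Given a graph $G$ from Lemma 2, put

$$q=\frac t{JL},\qquad z=(1-q)^L,\qquad V_j=\big(1-\theta(1-z)\big)^{J+1-j}.$$

These are rationals of polynomial length. We have $z\le e^{-t/J}$, so $V_1\le Z$. We also have $z^J\ge e^{-t/(1-q)}\ge\beta_0$. Finally, reading $1/\infty$ as $0$,

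$$V_j=zV_{j+1}+(1-z)V_{j+1}/\lambda.\tag{6}$$

**The instance.** Join $J$ copies of $G$ in series. Let $s_j$ be the source of copy $j$, let $s_{J+1}$ be the last sink, and start at $s_1$. For each copy $j$ and label $\ell$ there is an independent binary variable $h_{j,\ell}$, which is non-default with probability $q$. There are three kinds of action.

- Each edge of copy $j$ with label $\ell$ is a *move* controlled by $h_{j,\ell}$. The default outcome follows the edge at cost $0$. The other outcome leads to the goal at cost $V_{j+1}/\lambda$.
- At $s_j$, for $j\le J$ and each label $\ell$, there is a *gamble* controlled by $h_{j,\ell}$. It leads to the goal, at cost $V_j$ for the default outcome and $1/q$ for the other.
- At $s_{J+1}$, an uncontrolled action leads to the goal at cost $1$.

Every non-default outcome ends the execution, so condition 2 holds. An execution arrives at $s_j$ with all variables of copies $j,\dots,J$ unknown. A gamble taken there has expected cost at least $1$.

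**The YES case: condition 3.** Let $\rho$ follow a rainbow path in every copy. It is single-use and has $\beta(\rho)=z^J\ge\beta_0$. By (6), its cost from $s_j$ is $V_j$.

It is optimal, by backward induction on $j$. A gamble costs at least $1\ge V_j$. Any path through copy $j$ reaches $s_{j+1}$ with probability at least $z$, so by (6) it also costs at least $V_j$.

**The YES case: condition 1.** We show by backward induction that $v^*(s_j,K)\le V_j$ for *every* $K$. This is clear for $j=J+1$.

If $K$ assigns the default to some $h_{j,\ell}$, the corresponding gamble costs exactly $V_j$. Otherwise, following the rainbow path reaches $s_{j+1}$ with probability $z$ or $0$. By (6) and the induction hypothesis, the cost is again at most $V_j$.

Now take any move in copy $j$, at any belief state where it senses. After the default outcome, the agent can follow any path towards $s_{j+1}$. It either ends at cost $V_{j+1}/\lambda$, or arrives with optimal remaining cost at most $V_{j+1}$. So $B_b^*\le V_{j+1}$, whereas the other outcome has value $V_{j+1}/\lambda$. For a gamble, $V_j\le1/q$. The instance is therefore $\lambda$-clear.

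**The NO case.** Follow any policy along its default outcomes. It eventually takes a gamble or the final action, and either has conditional expected cost at least $1$. Before that point it senses at most $\varepsilon LJ$ variables. Its expected cost is thus at least

$$(1-q)^{\varepsilon LJ}=z^{\varepsilon J}\ge\beta_0^\varepsilon.$$

**The reduction.** Fix a rational $C$ with $RZ<C<\beta_0^\varepsilon$. Make the costs positive as in Section 3, with $\gamma$ so small that $R(Z+\gamma\,\mathrm{ht}(s_1))<C$.

Run the supposed planner along the default outcomes, under its polynomial time limit, and reject if it fails to return a legal action. This one execution determines the whole policy, so we can compute its expected cost exactly. That cost is below $C$ in the YES case and above $C$ in the NO case. This decides the problem of Lemma 2 in polynomial time. ∎

### A.9. Proof of Theorem 7

**Parameters.** Choose $\varepsilon>0$ and a rational $\eta>0$ such that

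$$\eta\le\min\big(\beta_0/4,\ (1-\beta_0)/2\big),\qquad R(\beta_0+5\eta)<\beta_0^\varepsilon.$$

Given $G$ from Lemma 2, choose $q\in(0,1)$ with $\beta_0\le(1-q)^L\le\beta_0+\eta$. Some multiple of $\eta/L$ works, because $(1-q)^L$ is $L$-Lipschitz in $q$. Put $q'=\eta q/L$.

**The instance.** There is a binary variable $h_0$, and a binary variable $h_\ell$ for each label. All have default $0$. The variable $h_0$ equals $1$ with probability $\eta$. Given $h_0$, the other variables are independent. Each equals $1$ with probability $q$ if $h_0=1$, and with probability $q'$ if $h_0=0$.

The agent starts at the source of $G$, and the actions are as follows.

- An edge labelled $\ell$ is followed at cost $0$ if $h_\ell=0$. Otherwise it leads to the goal at cost $2$.
- At every vertex the agent may quit, reaching the goal at cost $2$.
- At the sink, an action leads to the goal at cost $0$ if $h_0=0$, and at cost $1/\eta$ otherwise.

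Quitting gives $v^*\le2$ at every belief state, so the instance is $1$-clear. Condition 2 also holds.

**Costs.** A policy that quits has cost exactly $2$. Any other policy follows a path with some number $d\le L$ of distinct labels and then takes the final action. Its expected cost is

$$f(d)=2\Big[1-\eta(1-q)^d-(1-\eta)(1-q')^d\Big]+(1-q)^d.$$

For $d<L$,

$$f(d)-f(d+1)=(1-2\eta)q(1-q)^d-2(1-\eta)q'(1-q')^d\ge\tfrac12\beta_0q-2q'\ge0.$$

Also $f(0)=1<2$.

**The YES case.** By the last two facts, the single-use policy $\rho$ that follows a rainbow path is optimal. Its cost is

$$f(L)\le2(\eta+Lq')+(1-q)^L\le\beta_0+5\eta.$$

It remains to bound $\beta(\rho)$. Let $K$ be an assignment reached by $\rho$. If $K$ contains $h_0=0$, then $K^u=\emptyset$ and

$$\mu(K)=(1-\eta)(1-q')^L\ge1-2\eta\ge\beta_0.$$

Otherwise, the default entries of $K$ involve at most $L$ label variables. Given $h_0$ and $K^u$, these are independent, and each is $0$ with probability at least $1-q$. So $\mu(K)/\mu(K^u)\ge(1-q)^L\ge\beta_0$.

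**The NO case.** Every policy costs at least $(1-q)^{\varepsilon L}\ge\beta_0^\varepsilon$. Since $R(\beta_0+5\eta)<\beta_0^\varepsilon$, the reduction concludes exactly as in A.8. ∎

## References

[1] M. Likhachev, A. Stentz, Probabilistic planning with clear preferences on missing information, Artificial Intelligence 173 (2009) 696–721.

[2] B. Neuman, M. Likhachev, Planning with approximate preferences and its application to disambiguating human intentions in navigation, in: Proceedings of ICRA, 2013, pp. 415–422.

[3] I. Chatterjee, T. Kusnur, M. Likhachev, Fast bounded suboptimal probabilistic planning with clear preferences on missing information, in: Proceedings of SoCS, 2021, pp. 37–45.

[4] D.E. Knuth, A generalization of Dijkstra's algorithm, Information Processing Letters 6 (1977) 1–5.

[5] G.N. Iyengar, Robust dynamic programming, Mathematics of Operations Research 30 (2005) 257–280.

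[6] D. Fried, S.E. Shimony, A. Benbassat, C. Wenner, Complexity of Canadian traveler problem variants, Theoretical Computer Science 487 (2013) 1–16.

[7] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998) 501–555.

[8] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998) 763–803.

[9] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, Journal of the ACM 41 (1994) 960–981.

[10] U. Feige, A threshold of ln n for approximating set cover, Journal of the ACM 45 (1998) 634–652.

[11] D. Karger, R. Motwani, G.D.S. Ramkumar, On approximating the longest path in a graph, Algorithmica 18 (1997) 82–98.

[12] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, in: Proceedings of STOC, 2003, pp. 585–594.

[13] C. Chekuri, M. Pál, A recursive greedy algorithm for walks in directed graphs, in: Proceedings of FOCS, 2005, pp. 245–253.

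[14] E. Bamas, S. Li, L. Rohwedder, Randomized rounding over dynamic programs, arXiv:2511.03490, 2025.
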